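\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,times,fullpage,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem*{ELC}{Erd\H{o}s--Lov\'{a}sz Conjecture}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\hP}{\widehat{\mathbf{P}}}
\newcommand{\hE}{\widehat{\mathbf{E}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Focused Stochastic Local Search and Property B:\\
$m(k)\ge k^{1-o(1)}2^k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $m(k)$ be the least number of edges in a $k$-uniform hypergraph that is not 2-colorable. Erd\H{o}s and Lov\'{a}sz suggested in 1975 that $m(k)$ has order $k2^k$. We prove that $m(k)\ge k^{1-o(1)}2^k$, improving the bound $\Omega(2^k\sqrt{k/\ln k})$ of Radhakrishnan and Srinivasan. The coloring is found by a random partial coloring followed by a focused local search whose actions deliberately do not regenerate the uniform measure. The main ingredient is an entropy argument that limits how many vertices of a monochromatic edge can be blocked at the same time.
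\end{abstract}

\section{Introduction}

Let $V$ be a finite set of vertices and let $\cR$ and $\cB$ be two families of $k$-subsets of $V$, whose members we call \emph{edges}. Say that a set is red (blue) under a coloring of $V$ if all its vertices are, and that the coloring is \emph{valid} if no edge of $\cR$ is red and no edge of $\cB$ is blue. When $\cR=\cB$, a valid coloring is a proper 2-coloring of a hypergraph, and a hypergraph admitting one is said to have \emph{Property B}. In general, it is a satisfying assignment of a $k$-CNF formula in which no clause mixes positive and negative literals.

We ask how many edges can be tolerated when nothing is known about how they intersect. Following Erd\H{o}s and Hajnal~\cite{EH}, let $m(k)$ be the least number of edges in a $k$-uniform hypergraph without Property~B. Erd\H{o}s~\cite{E1,E2} showed that $2^{k-1}\le m(k)=O(k^22^k)$. The paper that introduced the Lov\'{a}sz Local Lemma~\cite{EL} proposed an answer.

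\begin{ELC}
The order of magnitude of $m(k)$ is $k2^k$.
\end{ELC}

Progress on the lower bound has come from repairing a random coloring. Beck~\cite{Beck} obtained $k^{1/3-o(1)}2^k$ in this way, and the best bound in the literature known to us is the following.

\begin{theorem}[Radhakrishnan--Srinivasan~\cite{RS}]\label{thm:RS}
$m(k)=\Omega\big(2^k\sqrt{k/\ln k}\big)$.
\end{theorem}

Cherkashin and Kozik~\cite{CK}, building on work of Pluh\'{a}r~\cite{Pl}, gave a short proof of Theorem~\ref{thm:RS}. More is known when intersections are restricted~\cite{Sz,RS}. In particular, Kozik and Shabanov~\cite{KS} showed that if no two edges share two vertices, then each edge may meet $\Omega(k2^k)$ others.

Here we reach the conjectured exponent for all hypergraphs.

\begin{theorem}\label{thm:mk}
$m(k)\ge k^{1-o(1)}2^k$ as $k\to\infty$.
\end{theorem}

We do not remove the factor $k^{o(1)}$, and the upper bound in the conjecture remains open. The proof has two parts.

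\subsection{Beyond One Round of Recoloring}

Suppose that each family has $c2^k$ edges and color the vertices uniformly at random. Call a vertex of a blue edge $f\in\cB$ \emph{blocked} if turning it red would make an edge of $\cR$ red. Summed over all blue edges, the expected number of blocked vertices is at most $2c^2$. So if we pick a random vertex in each blue edge, we expect no pick to be blocked as long as $c^2\ll k$. This is the source of the square root in Theorem~\ref{thm:RS}.

For $c\ll k$ an average blue edge has only $O(c)$ blocked vertices out of $k$, and one would like to pick again. But the first moment leaves room for $c^2/k$ edges in which \emph{every} vertex is blocked, and since the blocking edges may overlap arbitrarily there is no independence to appeal to. Our main technical result, Theorem~\ref{thm:locked}, excludes the form of this obstruction that matters for local search.

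\subsection{Actions that Do Not Regenerate}

Theorem~\ref{thm:locked} will give each endangered edge a bounded set of \emph{anchors}, such that recoloring its other available vertices does little harm provided that the anchors keep their color. Resampling the whole edge, as in the algorithm of Moser and Tardos~\cite{MT}, would move the anchors. Deleting the anchors from the edge does not help, since we would then recolor it in states where they have the wrong color.

What we need is an action that applies only when the whole edge is monochromatic, but changes only part of it. Partial resampling was studied by Harris and Srinivasan~\cite{HS}. We use the framework of Achlioptas and Iliopoulos~\cite{AI}, in which such an action pays a larger charge in exchange for a sparser causality digraph.

\section{Statement of Results}

\subsection{Setup}

The \emph{weight} of a family $\mathcal{F}$ of sets is $w(\mathcal{F})=\sum_{e\in\mathcal{F}}2^{-|e|}$. An event holds with high probability (w.h.p.) if its probability tends to 1 as $k\to\infty$, uniformly over the inputs. Fix $\delta\in(0,1/2)$ and put
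\[
p=\frac{4\ln k}{k}\,,\qquad s=k^{-\delta/4}\enspace .
\]
A \emph{partial coloring} gives each vertex a type: red, blue, or \emph{free}. We write $F$ for the set of free vertices. An edge of $\cR$ is \emph{alive} if it has no blue vertex, and an edge of $\cB$ is alive if it has no red vertex. For a set $X$, let $\omega(X)=2^{-|X\cap F|}$ if $X$ has no blue vertex, and $\omega(X)=0$ otherwise.

\begin{definition}
A non-empty subset $T$ of an edge $f\in\cB$ is \emph{heavy} for $f$ if
\[
\sum_{e\in\cR:\ e\cap f=T}\omega(e\setminus f)\ \ge\ s\enspace .
\]
Heavy subsets of edges of $\cR$ are defined by exchanging the two colors and the two families.
\end{definition}

Whether $T$ is heavy for $f$ depends only on the types of the vertices outside $f$.

\subsection{A Focused Algorithm}

\begin{enumerate}
\item Map each vertex to an independent uniform element of $[k^3]$, and replace each edge by its image. (A valid coloring of the images pulls back to a valid coloring of the input.)
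\item Independently make each vertex free with probability $p$, and otherwise red or blue with equal probability.
\item For each alive edge $f$, take a maximal family of disjoint heavy subsets of $f\cap F$. Its union $A_f$ is the set of \emph{anchors} of $f$. Put $f^\circ=(f\cap F)\setminus A_f$.
\item Among alive edges of the same family with the same free vertices, retain only one. Order the retained edges arbitrarily.
\item Color $F$ uniformly at random. While the coloring is not valid, take the greatest retained edge $f$ that has its forbidden color and recolor $f^\circ$ uniformly at random. Give up after $k$ recolorings.
\end{enumerate}

The running time is polynomial in the size of the input.

\begin{theorem}[Main result]\label{thm:main}
Fix $\delta\in(0,1/2)$. If $\cR$ and $\cB$ are families of $k$-sets with $|\cR|+|\cB|\le k^{1-2\delta}2^k$, then w.h.p.\ the algorithm finds a valid coloring.
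\end{theorem}

Theorem~\ref{thm:mk} follows by taking $\cR=\cB$, as $\delta$ is arbitrary. Theorem~\ref{thm:main} rests on the following description of what Steps 2 and 3 leave behind.

\begin{lemma}\label{lem:residue}
There are constants $J$ and $r$, depending only on $\delta$, with the following property. Suppose that there are at most $k^3$ vertices, every edge has size in $[k/2,k]$, and $w(\cR)+w(\cB)\le k^{1-\delta}$. Then after Steps 2 and 3, w.h.p.:
\begin{enumerate}
\item[(a)] every alive edge has between $r+10$ and $100\ln k$ free vertices;
\item[(b)] $|e\cap f|\le J$ for all alive $e\in\cR$ and $f\in\cB$;
\item[(c)] every alive edge has at most $r$ anchors.
\end{enumerate}
\end{lemma}

\subsection{A General Theorem}

Only part (c) of Lemma~\ref{lem:residue} is difficult. We derive it from a statement about ordinary red/blue colorings. Given such a coloring and a set $f$, say that $e\in\cR$ is \emph{pending at $f$} if $e\setminus f$ is red, and call $e\cap f$ its \emph{trace}.

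\begin{definition}
Given $K,J,\eta,\varepsilon$, an edge $f\in\cB$ is \emph{locked} in a coloring if it is blue and:
\begin{enumerate}
\item[(L1)] every edge pending at $f$ has a trace of size at most $J$;
\item[(L2)] at most $K^{1-\eta}$ edges of $\cR$ are red;
\item[(L3)] some $K^{1-\varepsilon}$ or more edges pending at $f$ have disjoint non-empty traces.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:locked}
Fix $\eta\in(0,1)$ and positive integers $J,C$. Let $\varepsilon=\frac12\eta(16J^2)^{-J}$ and let $K$ be sufficiently large. Let $\cR,\cB$ be families of subsets of $V$ such that $|V|,w(\cR),w(\cB)\le K^C$ and $|f|\le K$ for all $f\in\cB$. Then a uniformly random coloring has a locked edge with probability at most $1/K$.
\end{theorem}

The idea is as follows. Suppose that locked edges are likely, and consider an observer with partial information about a locked edge $f$. By (L2), almost every pending edge meets $f$. So the observer's predictions for $f$ put substantial mass on a typical pending edge $e$. Once the observer is told that the trace of $e$ lies in $f$, the mass on the rest of $e$ disappears. The drop in the predictions therefore points at $e$. With enough observers we can locate $e$ well enough to guess colors that have not been exposed yet, which is impossible in a nearly uniform coloring.

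\section{Charging Flaws}

In this section we deduce Theorem~\ref{thm:main} from Lemma~\ref{lem:residue}. We use the uniform, atomic case of~\cite[Theorem 2]{AI}, a case which goes back to~\cite{AI1}.

Let $\Omega$ be a finite set and let $\phi_1,\dots,\phi_m$ be distinct subsets of it, the \emph{flaws}. For each $\sigma\in\phi_i$ we are given a set $A(i,\sigma)\subseteq\Omega$ of $a_i\ge2$ \emph{actions}, and for each $i$ these sets are pairwise disjoint. The \emph{charge} of $\phi_i$ is $\gamma_i=1/a_i$. Let $\Gamma(i)$ consist of $i$ and of every $j$ such that some action for $\phi_i$ leads from a state outside $\phi_j$ to a state in $\phi_j$.

\begin{theorem}[Achlioptas--Iliopoulos~\cite{AI}]\label{thm:AI}
Suppose that $\psi_1,\dots,\psi_m>0$ satisfy
\[
\zeta:=\max_i\ \frac{\gamma_i}{\psi_i}\prod_{j\in\Gamma(i)}(1+\psi_j)<1\enspace .
\]
Start at a uniform state and repeatedly apply a uniform action for the greatest flaw containing the current state. With probability at least $1-2^{-u}$, a state outside all flaws is reached within $\big(u+\sum_j\log_2(1+\psi_j)\big)/(1-\zeta)$ steps.
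\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider Step 1. When the vertices of an edge are mapped one by one, each collides with an earlier one with probability at most $k^{-2}$. So the number $Z$ of collisions satisfies $\EE\, z^Z\le(1+(z-1)k^{-2})^k$ for $z\ge1$. Taking $z=2$, the expected total weight of the images is at most $2k^{1-2\delta}$. Taking $z=k$ gives $\Pr[Z\ge k/2]\le 3k^{-k/2}$. By Markov's inequality and a union bound, the hypotheses of Lemma~\ref{lem:residue} hold w.h.p. Assume that (a), (b) and (c) hold as well.

Let $\Omega$ be the set of colorings of $F$. Each retained edge $f$ defines the flaw consisting of the colorings that give all of $f\cap F$ the color forbidden for $f$. Its actions are the $2^{|f^\circ|}$ recolorings of $f^\circ$. The state before an action can be recovered from the state after it, so the action sets are disjoint. By (a) and (c),
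\begin{equation}\label{eq:charge}
\gamma_f=2^{-|f^\circ|}\le\min\big\{2^{-10},\ 2^r2^{-|f\cap F|}\big\}\enspace .
\end{equation}

Let $f\in\cB$; the other case is symmetric. An action for $f$ only turns blue vertices red, and it leaves $A_f$ blue. So any flaw it introduces belongs to an alive $e\in\cR$ for which $T=e\cap f$ is a non-empty subset of $f^\circ$. Such a $T$ is not heavy, by the maximality in Step 3, and $|T|\le J$ by (b). Hence the total charge of these flaws is at most
\[
2^r\,(1+100\ln k)^J\,s=o(1)\enspace .
\]
With $\psi_f=2\gamma_f$ we get $\zeta\le\frac12\exp(2^{-9}+o(1))\le3/4$.

Finally, the sum of $2^{-|f\cap F|}$ over all alive edges has expectation $w(\cR)+w(\cB)\le k^{1-\delta}$. By~\eqref{eq:charge}, w.h.p.\ $\sum_f\log_2(1+\psi_f)\le k/8$. Apply Theorem~\ref{thm:AI} with $u=k/8$.
\end{proof}

\section{Proof of Lemma~\ref{lem:residue}}

Put $J=\lceil48/\delta\rceil$ and $K=2sk$, so that $K\ge k^{3/4}$. Let $\varepsilon$ be given by Theorem~\ref{thm:locked} for this $J$, with $\eta=\delta/8$ and $C=8$. Put $r_0=\lceil20/\varepsilon\rceil$ and $r=Jr_0$.

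We generate the partial coloring in stages. Each vertex joins a set $U$ with probability $s$. Each vertex of $U$ becomes free with probability $q=p/s$. All remaining vertices are colored uniformly. By symmetry it suffices to prove (a) and (c) for $f\in\cB$. Note that
\begin{equation}\label{eq:alive}
\Pr[f\text{ is alive}]=\Big(\frac{1+p}{2}\Big)^{|f|}\le k^4\,2^{-|f|}\enspace .
\end{equation}

\paragraph{Sizes.}
The probability that $f$ is alive with exactly $i$ free vertices is at most
\[
2^{-|f|}\,\frac{(2pk)^i}{i!}\,(1-p)^{|f|-i}\enspace .
\]
The sum over $i<r+10$ is at most $2^{-|f|}k^{-2+o(1)}$. The sum over $i>100\ln k$ is at most $2^{-|f|}2^{-100\ln k}\exp(4pk)\le2^{-|f|}k^{-50}$. This proves (a).

Similarly, by Markov's inequality applied to $2^{|f\cap U|}\one\{f\text{ alive}\}$, the probability that $f$ is alive and $|f\cap U|>K$ is at most
\[
2^{-K}\Big(\frac{1+s+2p}{2}\Big)^{|f|}\le2^{-|f|}k^8(\mathrm{e}/4)^{sk}\enspace .
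\]
So w.h.p.\ every alive $f$ has $|f\cap U|\le K$.

\paragraph{Intersections.}
Call a pair $e\in\cR$, $f\in\cB$ \emph{close} if $f$ is alive, $\omega(e\setminus f)>0$ and $e\cap f\subseteq U$. If $|e\cap f|=i$, this has probability at most
\[
\Big(\frac{1+p}{2}\Big)^{|e|+|f|-2i}s^i\le2^{-|e|-|f|}\,k^8(4s)^i\enspace .
\]
The expected number of close pairs with $i>J$ is thus at most $k^{10}(4s)^J=o(1)$. So w.h.p.
\begin{equation}\label{eq:close}
|e\cap f|\le J\quad\text{for every close pair}\enspace .
\end{equation}
This gives (b). It also shows that for alive $f$, every heavy subset of $f\cap U$ has size at most $J$.

\paragraph{Heavy sets inside $U$.}
Let $\nu(f)$ be the largest number of disjoint heavy subsets of $f\cap U$ of size at most $J$. We claim that w.h.p.
\begin{equation}\label{eq:nu}
\nu(f)\le2K^{1-\varepsilon}\quad\text{for every alive }f\in\cB\enspace .
\end{equation}
Given $F$, \emph{mark} each $e\in\cR$ independently with probability $\min\{1,s^{-2}2^{-|e\cap F|}\}$. Let $V'=U\setminus F$ and
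\begin{align*}
\cR'&=\{e\cap V':\ e\in\cR\text{ is marked and }e\setminus U\text{ is red}\}\,,\\
\cB'&=\{f\cap V':\ f\in\cB,\ |f\cap U|\le K\text{ and }f\setminus U\text{ is blue}\}\enspace .
\end{align*}
These families are determined before $V'$ is colored. By~\eqref{eq:alive} and its red counterpart their expected weights are at most $k^5$, so w.h.p.\ both weights are at most $k^6\le K^8$. By Theorem~\ref{thm:locked} applied to $V',\cR',\cB'$, w.h.p.\ no member of $\cB'$ is locked. Two more events hold w.h.p.
\begin{itemize}
\item At most $K^{1-\delta/8}$ members of $\cR'$ are red. Indeed, their expected number is at most $s^{-2}\sum_{e\in\cR}\EE\,\omega(e)=s^{-2}w(\cR)\le k^{1-\delta/2}$, while $K^{1-\delta/8}\ge k^{1-3\delta/8}$.
\item For every alive $f\in\cB$ and every heavy $T\subseteq f\cap V'$ of size at most $J$, some marked $e$ has $e\cap f=T$ and $\omega(e\setminus f)>0$. Indeed, each such $e$ has $\omega(e\setminus f)=2^{-|e\cap F|}$, so given $U$ and the partial coloring, none is marked with probability at most $\exp(-1/s)$. The expected number of pairs $(f,T)$ is $k^{O(1)}$.
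\end{itemize}
Assume all the events above, and suppose that an alive $f$ violates~\eqref{eq:nu}. Then $f'=f\cap V'$ is a blue member of $\cB'$. If $e\cap V'\in\cR'$ is pending at $f'$, with $e$ as in the definition of $\cR'$, then $e,f$ is a close pair. So~\eqref{eq:close} gives (L1). The first event gives (L2). At most $100\ln k$ of the $\nu(f)$ disjoint heavy sets meet $F$, so the second event gives (L3). Thus $f'$ is locked, a contradiction. This proves~\eqref{eq:nu}.

\paragraph{Heavy sets inside $F$.}
Fix $f$ and condition on $U$ and on the types outside $f$. These determine $\nu(f)$ and the union $X_f$ of a family attaining it, chosen by a fixed rule. Suppose that $|f\cap U|\le K$ and $\nu(f)\le2K^{1-\varepsilon}$, so that $|X_f|\le2JK^{1-\varepsilon}$. Since $qK=8\ln k$, the probability that $f$ is alive and $X_f$ has at least $r_0$ free vertices is at most
\[
2^{-|f|}(1+q)^K\big(2q|X_f|\big)^{r_0}\le2^{-|f|}k^8\big(32JK^{-\varepsilon}\ln k\big)^{r_0}\le2^{-|f|}k^{-6}\enspace .
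\]
Hence w.h.p.\ $|X_f\cap F|<r_0$ for every alive $f$. Every heavy subset of $f\cap F$ has size at most $J$, and so meets $X_f\cap F$. The family chosen in Step 3 therefore has fewer than $r_0$ members, which proves (c). \qed

\section{Proof of Theorem~\ref{thm:locked}}

In this section asymptotic notation refers to $K\to\infty$ with $\eta,J,C$ fixed, and $n=|V|$. We identify red with $+1$ and blue with $-1$. For a vector $b\in\mathbb{R}^V$ and a set $X$, we write $b(X)=\sum_{v\in X}b(v)$.

\subsection{Background}

Let $H$ denote entropy and $D(\cdot\|\cdot)$ relative entropy (divergence), with natural logarithms. Let $h(\mu,\mu')^2=\sum_y\big(\sqrt{\mu(y)}-\sqrt{\mu'(y)}\big)^2$. We use the following standard facts.
\begin{enumerate}
\item[(E1)] If $\mu\le\lambda\mu'$ pointwise, then $D(\mu\|\mu')\le\ln\lambda$. Conditioning $\mu$ on a random variable $Z$ increases the divergence from $\mu'$ by at most $H(Z)$ in expectation.
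\item[(E2)] (Chain rule.) Let $Y\sim\mu$ be examined by a sequence of adaptively chosen observations. For each observation, take the divergence between its conditional laws under $\mu$ and $\mu'$, given the earlier ones. The expected sum of these divergences is at most $D(\mu\|\mu')$.
\item[(E3)] We have $d_{\mathrm{TV}}^2\le h^2\le D$. For laws on $\{\pm1\}$ with means $m$ and $m'$, we have $D\ge(m-m')^2/2$.
\end{enumerate}

Three ideas below are borrowed. Comparing a random object with a planted one follows Achlioptas and Coja-Oghlan~\cite{ACO}. Tracking conditional means while coordinates are exposed is the viewpoint of localization schemes~\cite{CE}. The next lemma is a two-measure variant of the pinning lemma of Montanari~\cite{Mo} and of Raghavendra and Tan~\cite{RT}.

\begin{lemma}\label{lem:pin}
Let $\mu,\mu'$ be laws of a random set $f\subseteq V$, and let $0<\tau\le1/2$. Choose a rate uniformly in $[\tau,2\tau]$, and let $S$ contain each vertex independently at that rate. Draw $f\sim\mu$ independently. Let $b^*(v)$ and $b(v)$ be the probabilities that $v\in f$ given $S$ and $f\cap S$, under $\mu$ and $\mu'$ respectively. Then
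\[
\EE\sum_v\Big(\sqrt{b^*(v)}-\sqrt{b(v)}\Big)^2\le D(\mu\|\mu')/\tau\enspace .
\]
\end{lemma}

\begin{proof}
Let $\Phi(S)$ be the divergence between the two laws of $f\cap S$. Then $\Phi$ is non-decreasing and $0\le\Phi\le D(\mu\|\mu')$. The derivative of $\EE\,\Phi(S)$ with respect to the rate is
\[
\sum_v\EE\big[\Phi(S\cup\{v\})-\Phi(S\setminus\{v\})\big]\ \ge\ \sum_v\EE\big[\Phi(S\cup\{v\})-\Phi(S)\big]\enspace .
\]
By the chain rule, the term for $v$ on the right is the expected divergence between Bernoulli laws with means $b^*(v)$ and $b(v)$. Apply (E3) and integrate over $[\tau,2\tau]$.
\end{proof}

\subsection{The Conditioned and the Planted Measure}

Suppose, for contradiction, that a uniform coloring $\sigma$ has a locked edge with probability greater than $1/K$. When it does, choose one, $f$, by a fixed rule. Let $\xi$ be obtained from $\sigma$ by recoloring $f$ uniformly at random.

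Let $\nu_i$ be the largest number of edges of $\cR$ that are red in $\xi$ and have disjoint traces on $f$, each of size at least $i$. Put $\varepsilon_i=\eta(16J^2)^{i-J-1}$, so that $\varepsilon_1=2\varepsilon$ and $\varepsilon_{J+1}=\eta$. By (L1), $\nu_{J+1}=0$. The traces in (L3) become red independently, each with probability at least $2^{-J}$. So with probability at least $1/2$ we have $\nu_1\ge3K^{1-\varepsilon_1}$. Hence there is a fixed $j\in[J]$ such that the event
\[
\text{a locked edge exists},\qquad\nu_j\ge3K^{1-\varepsilon_j},\qquad\nu_{j+1}<3K^{1-\varepsilon_{j+1}}
\]
has probability at least $1/(2JK)$. Let $\PP$ be the law of $(\sigma,f,\xi)$ conditioned on this event, and let $\EE$ denote expectation under $\PP$. Put
\[
a=\varepsilon_j\,,\qquad a'=\varepsilon_{j+1}=16J^2a\,,\qquad M=\lceil K^{1-a}\rceil\enspace .
\]

Let $A\subseteq f$ be the union of the traces of a family attaining $\nu_{j+1}$, so that $|A|\le3JK^{1-a'}$. Under $\PP$ the following always hold.
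\begin{enumerate}
\item[(P1)] At most $K^{1-a'}$ edges of $\cR$ are red in $\xi$ and disjoint from $f$.
\item[(P2)] Every edge of $\cR$ that is red in $\xi$ and disjoint from $A$ has at most $j$ vertices in $f$.
\item[(P3)] There is a family $\cM$ of $M$ disjoint $j$-subsets of $f\setminus A$, and for each $T\in\cM$ an edge $e_T\in\cR$ that is red in $\xi$ and has $e_T\cap f=T$.
\end{enumerate}
Here (P1) follows from (L2), and (P2) from the maximality of the family defining $A$. For (P3), take a family attaining $\nu_j$ and discard the at most $|A|$ members whose traces meet $A$. We choose $A$, $\cM$ and the $e_T$ by a fixed rule.

The \emph{planted} law $\QQ$ is defined as follows. Choose $f\in\cB$ with probability $2^{-|f|}/w(\cB)$, choose $\xi$ uniformly and independently, and obtain $\sigma$ from $\xi$ by making $f$ blue. Then
\begin{equation}\label{eq:density}
\PP(\sigma)\le2JK\,2^{-n}\qquad\text{and}\qquad\PP(\sigma,f,\xi)\le2JK\,2^{-n-|f|}\le2JK^{C+1}\,\QQ(\sigma,f,\xi)\enspace .
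\end{equation}
Put $\beta=JC+2C+2$ and $B=\beta\ln K$. By (E1), $D(\PP\|\QQ)\le B$ and $H(\sigma)\ge n\ln2-B$.

\subsection{The Observers}

Put
\[
L=\lceil(60\beta/a)^2\rceil\,,\qquad\tau=K^{-4Ja}\,,\qquad N=n(L+1)\,,\qquad t^*=\lceil Na\ln K\rceil\enspace .
\]
Note that $L$ is a constant. For a sequence $X_1,\dots,X_{t^*}$ we write $\int X_t=N^{-1}\sum_tX_t$.

The \emph{schedule} is independent of $(\sigma,f,\xi)$ and consists of the following independent pieces: sets $S_1,\dots,S_L$, each chosen as in Lemma~\ref{lem:pin}, and for each $t\le t^*$ a uniform pair $(v_t,\lambda_t)\in V\times\{0,\dots,L\}$ and a uniform number $u_t\in[0,1]$.

There are $L$ observers, all of whom know the schedule. At the start all vertices are \emph{hidden}, and observer $l$ is told $f\cap S_1,\dots,f\cap S_l$. Let $V_t$ be the set of vertices still hidden before step $t$, and let
\[
b^l_t(v)=\QQ\big(v\in f\ \big|\ \text{what observer $l$ knows before step $t$}\big)\enspace .
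\]
If $v_t\notin V_t$, then nothing happens in step $t$. Otherwise:
\begin{itemize}
\item If $\lambda_t=0$, then $v_t$ is \emph{exposed}: it ceases to be hidden, and everybody is told $\sigma(v_t)$.
\item If $\lambda_t=i\ge1$ and $u_t<b^i_t(v_t)$, then $v_t$ is \emph{probed at level $i$}: the observers $l>i$ are told whether $v_t\in f$.
\end{itemize}
Each observer knows everything that the lower ones know, and so knows when they probe. The vector $b^l_t$ is determined by $f$, the colors outside $V_t$, the sets $S_1,\dots,S_l$, and the steps before $t$. In particular, the probes reported to observer $l$ do not depend on $S_l$.

For $T\subseteq f$, define $b^{l,T}_t$ like $b^l_t$, but conditioning also on the event $T\subseteq f$. We measure the drop in the predictions by the vector
\[
g^{l,T}_t(v)=\Big(\sqrt{b^l_t(v)}-\sqrt{b^{l,T}_t(v)}\Big)_+^2\quad\text{for }v\in V_t\setminus f,
\]
which is zero elsewhere. For $v\in V_t\setminus f$ we have, dropping indices,
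\begin{equation}\label{eq:g}
\tfrac12b(v)-b^T(v)\ \le\ g^T(v)\ \le\ \min\big\{b(v),\,|b(v)-b^T(v)|\big\}\enspace .
\end{equation}
The left inequality is an instance of
\begin{equation}\label{eq:sq}
x\le2y+2(\sqrt x-\sqrt y)_+^2\qquad(x,y\ge0)\enspace .
\end{equation}

We need one more law, $\hP$, with expectation $\hE$. Draw $(\sigma,f,\xi)$ from $\PP$, choose $T\in\cM$ uniformly, and put $e=e_T$. Then draw the schedule conditioned on no step using a pair in $T\times\{0\}$. Given $T$, the schedule is independent of $(\sigma,f,\xi,e)$, its steps are independent, and each permitted pair has probability at least $1/N$. If $X_t(T)$ does not depend on steps $t,t+1,\dots$, then
\begin{equation}\label{eq:hat}
\hE\,X_t(T)=\frac1{M\rho_t}\,\EE\sum_{T\in\cM:\ T\subseteq V_t}X_t(T)\,,\qquad\text{where }\rho_t=\Big(1-\frac jN\Big)^{t-1}\ge K^{-2Ja}\enspace .
\end{equation}
Since $H(T)\le JC\ln K$, \eqref{eq:density} and (E1) give
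\begin{equation}\label{eq:givenT}
\hE\,D\big(\hP(\sigma,f\mid T)\,\big\|\,\QQ(\sigma,f)\big)\le B\enspace .
\end{equation}

\subsection{Three Entropy Budgets}

We use the following consequence of (E2) and (E3) repeatedly. Consider anyone who sees the exposed colors, and possibly further observations such as those above. Let $m_t(v)$ and $m'_t(v)$ be the means of $\sigma(v)$ given what was seen before step $t$, under the true law $\mu$ of the unknown data and under another law $\mu'$. They do not depend on step $t$, which exposes any given $v\in V_t$ with probability $1/N$. Hence
\begin{equation}\label{eq:budget}
\int\EE\,\|m_t-m'_t\|^2\le2D(\mu\|\mu')\enspace ,
\end{equation}
where the Euclidean norm is over $V_t$. Under $\hP$, conditionally on data that determine $T$, the same holds with the norm over $V_t\setminus T$.

The first budget says that the observers can identify few hidden vertices of $f$.

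\begin{lemma}\label{lem:blue}
For every $l$ we have $G_l:=\int\EE\,b^l_t(f\cap V_t)\le K^{1-4Ja+o(1)}$.
\end{lemma}

\begin{proof}
Let $Z$ record all positive answers given to observer $l$. That is, $Z$ consists of the pairs $(i,v)$ with $i\le l$ and $v\in f\cap S_i$, and of the times at which a probe at a level below $l$ finds a vertex of $f$. The expected number of successful probes at level $i$ is exactly $G_i$. As $Z$ is a subset of a fixed set of size $K^{O(1)}$,
\begin{equation}\label{eq:HZ}
H(Z)\le O(\ln K)\,(1+\EE|Z|)\le O(\ln K)\Big(1+2\tau KL+\sum_{i<l}G_i\Big)\enspace .
\end{equation}
Put $B'=B+H(Z)$ and $b_t=b^l_t$. All norms and inner products in this proof are over $V_t$.

Let $m_t$ be the $\PP$-mean of $\sigma$ given what observer $l$ knows before step $t$. That knowledge is determined by the schedule, $Z$, and the colors exposed so far. For each exposed color, consider its entropy deficit: $\ln2$ minus its entropy given that knowledge. The expected sum of the deficits is at most
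\[
n\ln2-H(\sigma\mid Z,\text{schedule})\le n\ln 2-H(\sigma)+H(Z)\le B'\enspace .
\]
A sign with mean $m$ has deficit at least $m^2/2$, so $\int\EE\|m_t\|^2\le2B'$.

Under $\QQ$, given $f$ and the exposed colors, the hidden vertices outside $f$ are uniform. So the $\QQ$-mean corresponding to $m_t$ is $-b_t$, and~\eqref{eq:budget} gives $\int\EE\|m_t+b_t\|^2\le2B$. Hence $\int\EE\|b_t\|^2\le8B'$.

Now let $\tilde m_t$ be the $\PP$-mean of $\sigma$ given the schedule, $f$, and the colors outside $V_t$. Comparing with $\QQ$ again gives $\int\EE\|\tilde m_t+\one_f\|^2\le2B$. Both conditionings determine $b_t$, so $\EE\langle b_t,\tilde m_t\rangle=\EE\langle b_t,\sigma\rangle=\EE\langle b_t,m_t\rangle$. By Cauchy--Schwarz,
\[
G_l=\int\EE\langle b_t,\one_f+\tilde m_t\rangle-\int\EE\langle b_t,m_t\rangle\le2\sqrt{8B'}\sqrt{2B'}=8B'\enspace .
\]
With~\eqref{eq:HZ} and induction on $l$, this gives $G_l\le\tau K(\ln K)^{O(L)}$.
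\end{proof}

The second budget says that the sum of the $L$ drops grows only like $\sqrt L$. This is the purpose of the probes.

\begin{lemma}\label{lem:norm}
Under $\hP$, let $g_t=\sum_{l=1}^Lg^{l,T}_t$. Then $\int\hE\,\|g_t\|^2\le16BL$.
\end{lemma}

\begin{proof}
Fix $l$. Given $T$, consider three laws of $(\sigma,f)$, namely $\hP(\cdot\mid T)$, $\QQ$ and $\QQ(\cdot\mid T\subseteq f)$. Let $\pi^*_t$, $\pi_t$ and $\pi^T_t$ be the corresponding conditional laws of what observer $l$ is told in step $t$. The first of the three laws is supported on the event $T\subseteq f$, so its divergence from the third is at most its divergence from the second. By~\eqref{eq:givenT}, (E2) and (E3),
\[
\sum_t\hE\,h(\pi_t,\pi^T_t)^2\le2\sum_t\hE\big[h(\pi^*_t,\pi_t)^2+h(\pi^*_t,\pi^T_t)^2\big]\le4B\enspace .
\]

If step $t$ exposes $v$, then $\pi_t$ and $\pi^T_t$ make $v$ red with probabilities $(1-b^l_t(v))/2$ and $(1-b^{l,T}_t(v))/2$. By (E3) and~\eqref{eq:g}, $h(\pi_t,\pi_t^T)^2\ge g^{l,T}_t(v)^2/4$. If step $t$ probes $v$ at a level $i<l$, then $h(\pi_t,\pi_t^T)^2\ge g^{l,T}_t(v)$ by the definition of $h$. For $v\in V_t\setminus f$ these two events have conditional probabilities at least $1/N$ and $b^i_t(v)/N$ respectively, and $b^i_t\ge g^{i,T}_t$. Therefore
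\[
\int\hE\Big[\tfrac14\|g^{l,T}_t\|^2+\sum_{i<l}\langle g^{i,T}_t,g^{l,T}_t\rangle\Big]\le4B\enspace .
\]
All the inner products are non-negative. Multiply by 4 and sum over $l$.
\end{proof}

The third budget says that $g_t$, which is computed without seeing hidden colors, cannot be well aligned with $e$.

\begin{lemma}\label{lem:red}
$\int\hE\,g_t(e)\le2\sqrt{2B}\,\big(\int\hE\,\|g_t\|^2\big)^{1/2}$.
\end{lemma}

\begin{proof}
All norms and inner products in this proof are over $V_t\setminus f$, which contains the support of $g_t$. Let $m_t$ be the $\hP$-mean of $\sigma$ given $f$, $T$, the schedule, and the colors outside $V_t$. Let $\tilde m_t$ be the mean given $e$ as well. Under $\QQ(\cdot\mid f)$ the colors outside $f$ are uniform, so~\eqref{eq:givenT} and~\eqref{eq:budget} give $\int\hE\|m_t\|^2\le2B$.

Define a law $\QQ_2$ by choosing $f\in\cB$ and $e\in\cR$ independently, with probabilities proportional to $2^{-|f|}$ and $2^{-|e|}$, and letting $\sigma$ be blue on $f$, red on $e\setminus f$, and uniform elsewhere. Every triple $(\sigma,f,e)$ in the support of $\hP$ has
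\[
\QQ_2(\sigma,f,e)=\frac{2^{-n-j}}{w(\cR)w(\cB)}\qquad\text{and}\qquad\hP(\sigma,f,e)\le\PP(\sigma)\le2JK\,2^{-n}\enspace .
\]
So the divergence of $\hP(\sigma,f,e)$ from $\QQ_2$ is at most $B$. Conditioning on $(f,e)$, which determines $T$, \eqref{eq:budget} gives $\int\hE\|\tilde m_t-\one_e\|^2\le2B$.

Both conditionings determine $g_t$, so $\hE\langle g_t,\tilde m_t\rangle=\hE\langle g_t,m_t\rangle$. Thus
\[
\hE\,g_t(e)=\hE\langle g_t,\one_e-\tilde m_t\rangle+\hE\langle g_t,m_t\rangle\enspace ,
\]
and Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Every Drop Points at $e$}

So far we have not used (P1) and (P2). They enter here.

\begin{lemma}\label{lem:hit}
For every $l$ we have $\int\hE\,g^{l,T}_t(e)\ge\frac a5\ln K$.
\end{lemma}

\begin{proof}
Fix $l$ and $t$, work under $\PP$, and write $b,b^T,g^T,S$ for $b^l_t,b^{l,T}_t,g^{l,T}_t,S_l$. Let $\cM_t=\{T\in\cM:T\subseteq V_t\}$, so that $\EE|\cM_t|=M\rho_t$.

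Let $\xi_t$ agree with $\xi$ on $V_t$ and with $\sigma$ elsewhere. In this proof a \emph{red edge} is an edge of $\cR$ that is red in $\xi_t$. The coloring $\xi_t$ arises from $\xi$ by making the exposed vertices of $f$ blue. So (P1) and (P2) hold for $\xi_t$, and $e_T$ is a red edge for every $T\in\cM_t$.

\paragraph{A better informed observer.}
Let $b^*(v)$ be the $\PP$-probability that $v\in f$ given $\xi_t$, $A$, and what observer $l$ knows before step $t$. Put $\Delta=\sum_v\big(\sqrt{b^*(v)}-\sqrt{b(v)}\big)^2$. We claim that
\begin{equation}\label{eq:Delta}
\EE\,\Delta\le K^{1-a'+o(1)}/\tau\enspace .
\end{equation}
Fix the schedule apart from $S$ and its rate. Let $O$ be everything that observer $l$ is told before step $t$, except $f\cap S$. Then $O$ is a function of $f$ and the exposed colors, and it does not involve $S$. Under $\QQ$, the restriction of $\xi$ to $V_t$ is independent of $f$ and the exposed colors, so $\QQ(f\mid O,\xi_t)=\QQ(f\mid O)$. By (E1) and (E2),
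\[
\EE\,D\big(\PP(f\mid O,\xi_t,A)\,\big\|\,\QQ(f\mid O)\big)\le B+H(A)\le B+3JK^{1-a'}\ln(n+1)\enspace .
\]
Lemma~\ref{lem:pin}, applied to these two conditional laws, gives~\eqref{eq:Delta}.

Consider the red edges that avoid $A$ and have $j$ vertices in $f\cap S$. Let $Y$ be the set of their vertices outside $f\cap S$. By (P2), $Y\cap f=\emptyset$. Since the conditioning in $b^*$ determines $Y$, we get
\begin{equation}\label{eq:Y}
b^*(Y)=0\qquad\text{and hence}\qquad b(Y)\le\Delta\enspace .
\end{equation}

\paragraph{Popular vertices.}
Put $d=\tau^{-j}\ln^2K$, and call a vertex \emph{popular} if it lies in $e_T$ for more than $d$ sets $T\in\cM_t$. Popularity does not depend on $S$, and no vertex of $f$ is popular. A popular vertex belongs to $Y$ as soon as one of its sets $T$ is contained in $S$. These sets are disjoint, so with probability at least $1-n\exp(-\ln^2K)$ all popular vertices lie in $Y$. Call this event $\mathcal{G}$.

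For $T\in\cM_t$, let $X_T$ be the set of vertices of $e_T\setminus T$ that are hidden and not popular. Then $X_T\subseteq V_t\setminus f$, and $X_T$ does not depend on $S$.

\paragraph{Before $T$ is known.}
For a red edge $e'$, the quantity $b^*(e')$ is at least the conditional probability that $f$ meets $e'$. By (P1), the conditional probabilities that $f$ misses $e'$ sum to at most $K^{1-a'}$ over all red edges $e'$. The edges $e_T$ are distinct, so
\[
\sum_{T\in\cM_t}b^*(e_T)\ge|\cM_t|-K^{1-a'}\enspace .
\]
Now $b^*$ vanishes at exposed red vertices, and on $\mathcal{G}$ it vanishes at popular vertices by~\eqref{eq:Y}. So on $\mathcal{G}$ we have $b^*(e_T)=b^*(T\cup X_T)$. Each vertex lies in at most $d$ of the sets $T\cup X_T$. By~\eqref{eq:sq}, on $\mathcal{G}$,
\begin{equation}\label{eq:before}
|\cM_t|-K^{1-a'}\le2\,b(f\cap V_t)+2\sum_{T\in\cM_t}b(X_T)+2d\Delta\enspace .
\end{equation}

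\paragraph{After $T$ is known.}
Because $O$ does not involve $S$, the vector $b^T$ is the vector $b$ computed with $S\cup T$ in place of $S$. Fix everything except the set $S$; in particular, fix its rate. Then $S\cup T$ is distributed as $S$ conditioned on $T\subseteq S$, an event of probability at least $\tau^j$. Moreover, $T\subseteq S$ implies $X_T\subseteq Y$. Hence, by~\eqref{eq:Y},
\begin{equation}\label{eq:after}
\EE\sum_{T\in\cM_t}b^T(X_T)\le\tau^{-j}\,\EE\sum_{T\in\cM_t:\ T\subseteq S}b(X_T)\le\tau^{-j}d\;\EE\,b(Y)\le\tau^{-j}d\;\EE\,\Delta\enspace .
\end{equation}

\paragraph{The drop.}
By~\eqref{eq:Delta} and $a'=16J^2a$,
\[
\tau^{-j}d\;\EE\,\Delta\le K^{1-a'+4Ja(2J+1)+o(1)}\le K^{1-4Ja+o(1)}\enspace .
\]
On the other hand, $M\rho_t\ge K^{1-3Ja}$. By~\eqref{eq:g} we have $g^T(e_T)\ge\frac12b(X_T)-b^T(X_T)$. Sum this over $T\in\cM_t$, take expectations, and use~\eqref{eq:before} and~\eqref{eq:after}. The complement of $\mathcal{G}$ costs at most $Mn\exp(-\ln^2K)=o(1)$. By~\eqref{eq:hat} we obtain, uniformly in $t$,
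\[
\hE\,g^{l,T}_t(e)\ge\frac14-o(1)-\frac{\EE\,b^l_t(f\cap V_t)}{2K^{1-3Ja}}\enspace .
\]
Apply $\int$ to both sides. The last term contributes $o(1)$ by Lemma~\ref{lem:blue}, and $\int1\ge a\ln K$.
\end{proof}

\subsection{Conclusion of the Proof}

Summing Lemma~\ref{lem:hit} over $l$ and applying Lemmas~\ref{lem:red} and~\ref{lem:norm},
\[
\frac{aL}{5}\ln K\ \le\ \int\hE\,g_t(e)\ \le\ 2\sqrt{2B}\,\sqrt{16BL}\ <\ 12\beta\sqrt L\,\ln K\enspace .
\]
Thus $\sqrt L<60\beta/a$, contrary to the choice of $L$. \qed

\section{Application to List Coloring}

Erd\H{o}s, Rubin and Taylor~\cite{ERT} observed that Property B governs the largest list chromatic number of a bipartite graph on $n$ vertices. Write this number as $\log_2n-\kappa(n)\log_2\log_2n$. Theorem~\ref{thm:RS} and the upper bound of~\cite{E2} then give $1/2-o(1)\le\kappa(n)\le2+o(1)$. We raise the $1/2$ to $1$.

\begin{corollary}
As $n\to\infty$, every bipartite graph on $n$ vertices has list chromatic number at most $\log_2n-(1-o(1))\log_2\log_2n$.
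\end{corollary}

\begin{proof}
Fix $\delta\in(0,1/3)$ and let $k=\lceil\log_2n-(1-3\delta)\log_2\log_2n\rceil$, so that $n\le k^{1-2\delta}2^k$ for large $n$. Given lists of size $k$, let $\cR$ and $\cB$ be the families of lists on the left and on the right side. By Theorem~\ref{thm:main}, the list elements can be declared red or blue so that every left list has a blue element and every right list has a red one. Let each vertex choose such an element.
\end{proof}

\end{document}
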